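# Faster Greedy Selection for $k$-Center Clustering in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Yao and Ding [UAI 2022] showed how to cover all but an $\epsilon$ fraction of a point set in $\mathbb{R}^d$ with $k$ balls of twice the optimal radius, using $\tilde O(k^2/\epsilon)$ samples and $\tilde O(k^3d/\epsilon)$ time. Known compression arguments reduce the time to $\tilde O(k^2d/\epsilon)$, and we show that the quadratic dependence on $k$ is unavoidable in general metrics. In this paper we break this barrier in Euclidean space. For any fixed $\delta>0$, we obtain the same guarantee in $\tilde O\big((k^{3/2}d+k^{5/3+\delta})/\epsilon\big)$ time, with an asymptotically optimal number of samples. The main ingredient is a 2-approximation for ordinary Euclidean $k$-center clustering that runs in $\tilde O(nd\sqrt k+nk^{2/3+\delta})$ time, compared with $O(ndk)$ for Gonzalez's algorithm. Neither the ratio 2 nor the number of centers is relaxed.

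## 1 INTRODUCTION

Greedy selection is the standard method for *$k$-center clustering*. The algorithm of Gonzalez [1985] repeatedly takes the point farthest from those already taken. After $k$ steps it covers the input with radius $2r_{\rm opt}$, where $r_{\rm opt}$ is the optimal radius. Each step compares the new center with all $n$ points, so the running time is $O(ndk)$.

Sampling removes the dependence on $n$. Theorem 1 of Chen et al. [2022] states that, with probability at least $1-\eta$, a randomized version of Gonzalez's algorithm covers $(1-\epsilon)n$ points with radius $2r_{\rm opt}$. Its running time is $O(\frac{k^3d}{\epsilon}\log\frac k\eta)$. However, $k$ is itself large in applications such as data compression and active learning. Any algorithm needs $\Omega(k/\epsilon)$ samples, so comparing every sample with every center already takes time quadratic in $k$. This leads to the following question:

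*Can we avoid most of these comparisons, in arbitrary dimension, and still use only $k$ balls of radius $2r_{\rm opt}$?*

### 1.1 RELATED WORK

**Fast $k$-center clustering.** Ratio 2 is due to Gonzalez [1985] and Hochbaum and Shmoys [1985]. The faster algorithms of Feder and Greene [1988] and Har-Peled and Mendel [2006] depend exponentially on the dimension or the doubling dimension.

In high dimensions, the known speedups give up ratio 2. Ratio $2+\xi$ is achievable in $O(n(d+k)\log n/\xi^2)$ time [Kowaluk et al., 2025], or in roughly $n^{2-\Omega(\sqrt\xi)}{\rm poly}(d)$ time using the nets of Avarikioti et al. [2020]. Ratio $O(\alpha)$ is achievable in roughly $n^{1+1/\alpha^2}$ time [Eppstein et al., 2020] or $nk^{1/\alpha^2}$ time [Filtser et al., 2025], up to ${\rm poly}(d\log n)$ factors. Both 2025 papers list $O(ndk)$ as the bound for ratio 2.

**Sampling.** Clustering all but an $\epsilon$ fraction of the input from a sample was studied by Alon et al. [2003]. Bousquet et al. [2020] proved optimal sample bounds for *stable compression schemes*. Gonzalez's algorithm is such a scheme, so it suffices to run it on $O((k+\log\frac1\eta)/\epsilon)$ samples. We regard this consequence as known and use it as our baseline.

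**Tools that we borrow.** Lemma 3 adapts the sparsification property of random greedy independent sets [Blelloch et al., 2012]. Lemma 4 is a variant of the ball-carving hash of Andoni and Indyk [2006], and Lemma 6 is due to Bousquet et al. [2020]. Our coarse radius estimate is standard (cf. Lemma 2.2 of Filtser et al. [2025]). The idea of enclosing dense regions in smaller balls also appears in data-dependent hashing [Andoni and Razenshteyn, 2015]. We prove the versions that we need.

### 1.2 OUR CONTRIBUTIONS

We answer the question affirmatively. Every algorithm in the table covers $(1-\epsilon)n$ points with at most $k$ balls of radius $2r_{\rm opt}$, with probability at least $1-\eta$.

| Algorithm | Samples | Time |
|---|---|---|
| Chen et al. [2022] | $O(\frac{k^2}{\epsilon}\log\frac k\eta)$ | $\tilde O(k^3d/\epsilon)$ |
| Gonzalez on a sample (baseline) | $O(\frac{k+\log(1/\eta)}{\epsilon})$ | $\tilde O(k^2d/\epsilon)$ |
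| **Theorem 2** | $O(\frac{k+\log(1/\eta)}{\epsilon})$ | $\tilde O\big((k^{3/2}d+k^{5/3+\delta})/\epsilon\big)$ |

**Comparison with Gonzalez's algorithm.** Theorem 1 covers *all* the points with radius $2r_{\rm opt}$ in $\tilde O(nd\sqrt k+nk^{2/3+\delta})$ time. To our knowledge, it is the first 2-approximation for arbitrary $k$ whose running time is $n^{2-\Omega(1)}{\rm poly}(d)$.

The new idea is to postpone expensive selections. Hashing finds the points covered by a new center quickly, unless many points lie slightly outside its ball. In that case, the would-be center is near several well-separated sample points, so their centroid covers it. We postpone a point for as long as we could afford to open all the relevant centroids. We never open just some of them: either they finish the solution, or greedy selection continues. This preserves the packing argument that gives ratio 2 with $k$ centers.

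**Comparison with metric algorithms.** The algorithm of Chen et al. works in any metric and returns input points. Ours uses Euclidean geometry, and some of its centers are averages of $O(1)$ input points, which their problem definition permits. Section 4 shows that general metrics require $\Omega(k^2/\epsilon)$ distance queries. It also shows that, under a standard hypothesis, Theorem 1 cannot hold with centers restricted to the input.

## 2 PRELIMINARIES

We write $\mathbb B(c,r)$ for the closed ball with center $c$ and radius $r$, and $\mathtt{dist}(p,C)=\min_{c\in C}\|p-c\|$. The input is a list, so repeated points are counted with multiplicity. We use the real RAM with the floor function and with uniform and Gaussian random numbers.

**Definition 1** ($k$-center clustering). *Given $n$ points $P$ in $\mathbb R^d$, find $C\subset\mathbb R^d$ with $|C|\le k$ that minimizes $\max_{p\in P}\mathtt{dist}(p,C)$. The minimum is denoted by $r_{\rm opt}$.*

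Put $\Delta=2r_{\rm opt}$. The pigeonhole principle and the triangle inequality give the following fact.

**Claim 1.** *Among any $k+1$ points of $P$, some two are at distance at most $\Delta$.*

Fix a constant $\delta\in(0,1)$, on which all hidden constants may depend. Let
$$s=\lfloor\sqrt k\rfloor,\qquad \ell=\ln\frac{3n}{\eta},\qquad T=\lceil 1/\delta\rceil+1,\qquad u_t=\frac32-\frac1{2t}\quad(1\le t\le T).$$
In Sections 3.1 and 3.2 we assume $k\le n$, and $\tilde O$ hides powers of $\ell$. *With high probability* (w.h.p.) means with probability at least $1-e^{-c\ell}$, where the constant $c$ can be made arbitrarily large by adjusting other constants. Such bounds survive a union bound over ${\rm poly}(n,\ell)$ events.

We use the Johnson–Lindenstrauss lemma in the following form: a scaled Gaussian projection to $O(\ell)$ dimensions preserves all distances in $P$ within a factor $1\pm0.02$ w.h.p. (see Dasgupta and Gupta [2003]).

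**Organization.** Section 3.1 gives the selection procedure for a guessed radius, and Section 3.2 removes the guess. Section 3.3 derives the sublinear algorithm. Section 4 contains the lower bounds.

## 3 $k$-CENTER CLUSTERING

### 3.1 GREEDY SELECTION WITH POSTPONEMENT

Suppose we have a threshold $\theta>0$ and points $y_1,\dots,y_s\in P$, called the *draws*. Scan the draws in order, and keep each one that is at distance more than $\theta$ from all those kept before. The kept points $a_1,\dots,a_h$ are the *anchors*.

Let $b\ge0$ be an integer, which will be the number of centers still available.

**Definition 2.** *A point $p$ is **$b$-crowded** if, for some $t\in\{2,\dots,T\}$, the ball $\mathbb B(p,\sqrt{u_t}\,\theta)$ contains at least $t$ anchors $a_i$ with $i\le b^{1/t}$. The set $Z_b$ consists of the centroids of all $t$-element subsets of $\{a_i:i\le b^{1/t}\}$, for all $t\in\{2,\dots,T\}$.*

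Below, $\gamma\in(0,0.02]$ is the constant supplied by Lemma 4.

---
**Algorithm 1** POSTPONED GREEDY SELECTION

**Input:** $P$, $k$, the draws, and thresholds $0<\theta<\theta'\le(1+\gamma)\theta$.

1. Compute the anchors and let $C=\{a_1,\dots,a_h\}$.
2. For $b=k-h,\ k-h-1,\ \dots,\ 0$:
   - (a) Set $C_b=C$. Let $E_b$ consist of the points $p\in P$ that are not $b$-crowded and satisfy $\mathtt{dist}(p,C)>\theta$.
   - (b) If $E_b$ is empty, set $v_b=\theta$ and leave the loop.
   - (c) Otherwise, let $p_b$ be the first point of $E_b$ that maximizes $\min\{\mathtt{dist}(p,C),\theta'\}$. Let $v_b$ be this maximum, and add $p_b$ to $C$.
3. Choose a visited $b$ with the smallest $v_b$. Return $v=v_b$ and the centers $C_b\cup Z_b$.
---

**Lemma 1.** *We have $|Z_b|\le b$, and every $b$-crowded point is within distance $\theta$ of $Z_b$.*

*Proof.* First, $|Z_b|\le\sum_{t\ge2}(b^{1/t})^t/t!\le b$.

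Let $w_1,\dots,w_t$ be anchors witnessing that $p$ is $b$-crowded, and let $z\in Z_b$ be their centroid. Anchors are pairwise more than $\theta$ apart, so
$$\|p-z\|^2=\frac1t\sum_i\|p-w_i\|^2-\frac1{t^2}\sum_{i<j}\|w_i-w_j\|^2\le\Big(u_t-\frac{t-1}{2t}\Big)\theta^2=\theta^2.\qquad\square$$

**Lemma 2.** *Algorithm 1 returns at most $k$ centers. Moreover:*

*(i) If $v<\theta'$, they cover $P$ with radius $v$.*

*(ii) If $\theta'>\Delta$ and the anchors are pairwise more than $\Delta$ apart, then $v\le\max\{\theta,\Delta\}$.*

*Proof.* We have $|C_b|=k-b$ and $|Z_b|\le b$.

(i) A point outside $E_b$ is within distance $\theta\le v$ of $C_b\cup Z_b$, by Lemma 1. A point $p\in E_b$ satisfies $\min\{\mathtt{dist}(p,C_b),\theta'\}\le v<\theta'$, so $\mathtt{dist}(p,C_b)\le v$.

(ii) Suppose that every $v_b$ exceeds $\max\{\theta,\Delta\}$. Then step 2(b) never applies, and $\mathtt{dist}(p_b,C_b)>\Delta$ for all $b$. The anchors together with $p_{k-h},\dots,p_0$ are then $k+1$ points pairwise more than $\Delta$ apart. This contradicts Claim 1. $\square$

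To bound the running time, we first show that every selected point has a sparse neighborhood. Let $U$ consist of the points of $P$ at distance more than $\theta$ from all anchors.

**Lemma 3.** *Fix $\theta$, and let the draws be independent and uniform in $P$. For a sufficiently large constant $c_1$, the following holds w.h.p. For all $1\le b\le k$, all $2\le t\le T$, and all $p\in P$ that are not $b$-crowded,*
$$|U\cap\mathbb B(p,\sqrt{u_t}\,\theta)|\le c_1n\ell\,b^{-1/t}.\tag{1}$$

*Proof.* Fix $p,b,t$, and put $B=\mathbb B(p,\sqrt{u_t}\,\theta)$ and $\beta=c_1\ell b^{-1/t}$. We may assume $\beta<1$, so that $b^{1/t}>c_1\ell\ge T$. Among the first $\lfloor b^{1/t}\rfloor\le s$ draws, fix $t$ disjoint blocks, each of length $\lfloor b^{1/t}/t\rfloor\ge b^{1/t}/(2T)$.

During the scan, call a point of $P\cap B$ *free* if it is at distance more than $\theta$ from all anchors chosen so far. Call a draw a *miss* if more than $\beta n$ points are free just before it and the draw is not one of them. Given the past, a draw is a miss with probability at most $1-\beta$. Hence the probability that some block consists entirely of misses is at most $Te^{-c_1\ell/(2T)}$.

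Suppose that no block does, and that $|U\cap B|>\beta n$. The points of $U\cap B$ are free throughout the scan. So each block contains a draw that is free when drawn, and this draw becomes an anchor. We obtain $t$ anchors in $B$ with indices at most $b^{1/t}$, so $p$ is $b$-crowded. A union bound over $p,b,t$ finishes the proof. $\square$

Next we need a hash whose collisions are controlled at all the radii $\sqrt{u_t}\,\theta$ simultaneously.

**Lemma 4.** *There is a constant $\gamma\in(0,0.02]$ such that, for any $\theta>0$, one can sample a map $H$ from $P$ to finite sets of labels with the following properties.*

*(a) $\mathbb E|H(p)|=O(\ell k^{2/3+\delta/3})$, and all the sets can be computed in $\tilde O(ndk^{\delta/3}+\sum_p|H(p)|)$ time.*

*(b) W.h.p., $H(p)\cap H(q)\ne\emptyset$ for all pairs with $\|p-q\|\le(1+\gamma)\theta$.*

*(c) If $\|p-q\|\ge\sqrt{u_t}\,\theta$, where $1\le t\le T$, then*
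$$\mathbb E|H(p)\cap H(q)|=O\big(\ell\,k^{2\delta/3-1/3+1/(3t)}\big).$$

We prove Lemma 4 after showing how it is used.

**Lemma 5.** *Fix draws and thresholds for which the conclusion of Lemma 3 holds. The output of Algorithm 1 can be computed w.h.p. in $\tilde O(nd\sqrt k+nk^{2/3+\delta})$ time.*

*Proof.* **Initialization.** Compute all distances from $P$ to the anchors in $O(nd\sqrt k)$ time. Let $i_t(p)$ be the index of the $t$-th anchor in $\mathbb B(p,\sqrt{u_t}\,\theta)$, or $\infty$ if there is none. Then $p$ is $b$-crowded exactly when $b\ge\min_{2\le t\le T}i_t(p)^t$. So we know in advance the iteration from which each point is no longer crowded.

Call $q$ *live* while $\mathtt{dist}(q,C)>\theta$. For every live point, crowded or not, maintain the key $\min\{\mathtt{dist}(q,C),\theta'\}$. Keep $E_b$ in a priority queue. Compute a Johnson–Lindenstrauss projection of $P$, sample $H$, and store each $q\in U$ in one bucket for each label in $H(q)$.

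**Updates.** After selecting $p_b$ with $b\ge1$, scan the buckets of $H(p_b)$. For each distinct live point $q$ found, compute its projected distance to $p_b$. If this is at most $1.05\theta$, compute the true distance and update the key. Delete every scanned entry whose point is not live after this test. No update is needed for $b=0$.

Assume that the projection is accurate and that the event in Lemma 4(b) holds. A key can change only if $\|q-p_b\|<\theta'\le(1+\gamma)\theta$. Such a point is found, and its projected distance is at most $1.02^2\theta<1.05\theta$. Thus all keys are exact, and the implementation makes the same selections as Algorithm 1.

**Distances computed in $\mathbb R^d$.** A true distance is computed only when $\|q-p_b\|\le1.05\theta/0.98<\sqrt{u_2}\,\theta$. By (1), there are at most
$$\sum_{b=1}^kc_1n\ell b^{-1/2}=O(n\ell\sqrt k)$$
such computations, each costing $O(d)$.

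**Bucket scans.** Each entry is deleted at most once. The number of scans that do not delete their entry is at most
$$X=\sum_{b\ge1}\ \sum_{q\in U:\ \|q-p_b\|>\theta}|H(p_b)\cap H(q)|.$$
Here $(p_b)$ is the sequence defined by Algorithm 1, which does not depend on $H$.

Recall that $u_1=1$. Split the points $q$ into the shells $\sqrt{u_{t-1}}\,\theta<\|q-p_b\|\le\sqrt{u_t}\,\theta$ for $2\le t\le T$, and the points beyond the last shell. By (1) and Lemma 4(c),
$$\mathbb EX\le\tilde O(nk^{2\delta/3})\left(\sum_{t=2}^Tk^{-\frac13+\frac1{3(t-1)}}\sum_{b=1}^kb^{-1/t}\ +\ k\cdot k^{-\frac13+\frac1{3T}}\right).$$
We have $\sum_{b\le k}b^{-1/t}\le2k^{1-1/t}$ and $\frac1{3(t-1)}\le\frac1t$. So each term of the sum over $t$ is at most $2k^{2/3}$. The last term is at most $k^{2/3+\delta/3}$.

Therefore $Y=X+\sum_p|H(p)|$ has expectation at most an explicit bound $Y_0=\tilde O(nk^{2/3+\delta})$. The total time is $\tilde O(nd\sqrt k+Y)$.

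**A worst-case bound.** If the time allowed for $Y=2Y_0$ is exceeded, restart with a fresh $H$, making at most $O(\ell)$ attempts. By Markov's inequality, each attempt has $Y\le2Y_0$ with probability at least $1/2$. W.h.p., all attempts satisfy Lemma 4(b) and one of them finishes. $\square$

*Proof.* **(of Lemma 4)** Choose a constant $\lambda\ge1$ with $120\sqrt\lambda\le e^{\delta\lambda/3}$. Then choose $\gamma\in(0,0.02]$ with $(1+\gamma)^2\le1+1/\lambda$. Let $D$ be a large constant, specified below.

**The basic map.** Let $G$ be a $D\times d$ matrix of independent centered Gaussians with variance $8\lambda/(D\theta^2)$. If $\|p-q\|^2=u\theta^2$, then $\|G(p-q)\|^2$ is distributed as $8\lambda u\,\chi_D^2/D$.

Let $V$ be the volume of a ball of radius $\sqrt D$ in $\mathbb R^D$. Tile $\mathbb R^D$ by cubes of volume $Ve^{-\lambda}$, and put one independent uniform *marker* in each cube. Let $H_0(p)$ be the set of markers within distance $\sqrt D$ of $Gp$, so that $\mathbb E|H_0(p)|=e^\lambda$. Only $O(1)$ cubes are relevant to each point. We generate and store their markers when they are first needed.

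Let $F_D(w)V$ be the volume of the intersection of two balls of radius $\sqrt D$ whose centers are at distance $w$. Then $F_D(w)=2\Pr[z_1\ge w/2]$ for $z$ uniform in $\mathbb B(0,\sqrt D)$. As $D\to\infty$, the coordinate $z_1$ converges in distribution to a standard Gaussian. Hence the nonincreasing functions $F_D$ converge uniformly to $2\bar\Phi(w/2)$, where $\bar\Phi$ is the Gaussian tail. Given $G$, the expected number of markers common to $p$ and $q$ is
$$\mu=e^\lambda F_D(\|G(p-q)\|).$$

Since $\chi_D^2/D\to1$ in probability and $2\bar\Phi(x)\le e^{-x^2/2}$, a sufficiently large $D$ gives, for all $t\le T$,
$$\|p-q\|\ge\sqrt{u_t}\,\theta\quad\Longrightarrow\quad\mathbb E|H_0(p)\cap H_0(q)|\le2e^{\lambda(1-u_t)}.\tag{2}$$

Now let $\|p-q\|\le(1+\gamma)\theta$. The median of $\chi^2_D$ is below $D$, so $\|G(p-q)\|^2\le8(\lambda+1)$ with probability at least $1/2$. On this event, for sufficiently large $D$,
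$$\mu\ge e^\lambda\bar\Phi(\sqrt{2\lambda+2})\ge\frac1{30\sqrt\lambda}.$$
The last step uses $\bar\Phi(x)\ge e^{-x^2/2}/(2\sqrt{2\pi}\,x)$ for $x\ge1$. The markers are independent, so a common marker exists with conditional probability at least $1-e^{-\mu}$. Hence
$$\Pr[H_0(p)\cap H_0(q)\ne\emptyset]\ge\frac1{120\sqrt\lambda}.\tag{3}$$

**Amplification.** Take the Cartesian product of $j=1+\lfloor\frac{2\ln k}{3\lambda}\rfloor$ independent copies of $H_0$. Then
$$k^{2/3}\le e^{\lambda j}=O(k^{2/3}),\qquad 2^j\le(120\sqrt\lambda)^j=O(k^{\delta/3}).$$
The product has expected size $O(k^{2/3})$. By (3), a close pair shares a label with probability $\Omega(k^{-\delta/3})$. By (2), a pair as in (c) shares
$$O\big(k^{\delta/3}k^{\frac23(1-u_t)}\big)=O\big(k^{\delta/3-1/3+1/(3t)}\big)$$
labels in expectation. The disjoint union of $\Theta(\ell k^{\delta/3})$ independent products satisfies (a)–(c). $\square$

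### 3.2 WHEN THE RADIUS IS NOT GIVEN

A search over a geometric sequence of thresholds would lose a factor $1+\gamma$. We avoid this loss by also searching over the distances between the draws. Let $K=4n^2/\eta$, and let $J=O(\ell)$ be the least integer with $(1+\gamma)^J>2nK^2$.

---
**Algorithm 2** FAST $k$-CENTER CLUSTERING

**Input:** $P$, $k$, and $\eta\in(0,1)$.

1. If $P$ has at most $k$ distinct points, return them.
2. Sort the distinct points by their inner products with a standard Gaussian vector $w$. Let $p,q$ be the consecutive points that form the $k$-th largest gap, and put $g=\|p-q\|$.
3. Take $s$ independent uniform draws from $P$. Let $\theta_1<\dots<\theta_N$ consist of the numbers $(1+\gamma)^jg$ for integers $|j|\le J$, together with all distances between draws that lie in the range of these numbers.
4. Call $i\in\{1,\dots,N-1\}$ *accepted* if Algorithm 1, with these draws and $(\theta,\theta')=(\theta_i,\theta_{i+1})$, returns $v<\theta_{i+1}$. Declare $0$ not accepted. By bisection, starting from $0$ and $N-1$, find an accepted $i$ such that $i-1$ is not accepted. Return its centers.
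---

**Theorem 1.** *With probability at least $1-\eta$, Algorithm 2 returns at most $k$ centers that cover $P$ with radius $2r_{\rm opt}$. Its running time is $\tilde O(nd\sqrt k+nk^{2/3+\delta})$.*

*Proof.* We first show that $\theta_1\le\Delta<\theta_N$. The absolute value of a standard Gaussian lies outside $[1/K,K]$ with probability at most $2/K$. So with probability at least $1-\eta/4$, all $x,y\in P$ satisfy
$$\|x-y\|/K\le|\langle w,x-y\rangle|\le K\|x-y\|.$$
Let $g_0$ be the $k$-th largest gap, so that $g/K\le g_0\le Kg$. The $k$ largest gaps separate $k+1$ points whose projections are pairwise at least $g_0$ apart. Claim 1 then gives $\Delta\ge g_0/K\ge g/K^2$. Cutting at the $k-1$ largest gaps leaves $k$ groups of diameter at most $nKg_0$, so $\Delta\le2nK^2g$. Hence some $i^*$ satisfies $\theta_{i^*}\le\Delta<\theta_{i^*+1}$.

Consider any $i\ge i^*$. No distance between draws lies strictly between $\theta_i$ and $\theta_{i+1}$. So the anchors for $\theta_i$ are pairwise at least $\theta_{i+1}>\Delta$ apart. Lemma 2(ii) gives
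$$v\le\max\{\theta_i,\Delta\}<\theta_{i+1},\tag{4}$$
and $i$ is accepted. In particular, $N-1$ is accepted.

The bisection keeps a lower endpoint that is not accepted and an upper endpoint that is accepted, so it needs no monotonicity. It ends at an accepted $i\le i^*$. If $i=i^*$, then $v\le\Delta$ by (4). If $i<i^*$, then $v<\theta_{i+1}\le\Delta$. In both cases, Lemma 2(i) shows that $P$ is covered with radius $\Delta$.

**Time complexity.** Steps 1–3 take $\tilde O(nd)$ time. Every threshold belongs to
$$\Theta=\{(1+\gamma)^j\|x-y\|:\ x,y\in P,\ x\ne y,\ |j|\le J\}.$$
This set has size $O(n^2\ell)$ and does not depend on the draws. So w.h.p. the conclusion of Lemma 3 holds for all thresholds at once. Step 4 makes $O(\log N)=O(\ell)$ calls, each implemented by Lemma 5 and cut off at its time bound. For suitable constants, the total failure probability is at most $\eta$. $\square$

### 3.3 OUR SUBLINEAR ALGORITHM

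We now run Algorithm 2 on a sample. From here on, $\tilde O$ hides powers of $\log\frac{2k}{\epsilon\eta}$.

---
**Algorithm 3** SUBLINEAR $k$-CENTER CLUSTERING WITH POSTPONEMENT

**Input:** $P$, $k$, and $\epsilon,\eta\in(0,1)$.

1. Let $m$ be the least multiple of $12k$ that is at least $\frac{c_2}{\epsilon}(k+\ln\frac2\eta)$, for a sufficiently large constant $c_2$. Sample $S=(x_1,\dots,x_m)$ independently and uniformly from $P$.
2. Put $L=\ln(6m/\eta)$. If $k\le L^2$, run Gonzalez's algorithm on $S$, starting at the first point and breaking ties by smallest index. Otherwise, run Algorithm 2 on $S$ with failure probability $\eta/2$.
3. Return the resulting centers.
---

**Theorem 2** (main theorem). *Algorithm 3 reads $O\big(\frac1\epsilon(k+\log\frac1\eta)\big)$ points and runs in time*
$$\tilde O\left(\frac{k^{3/2}d+k^{5/3+\delta}}{\epsilon}\right).$$
*With probability at least $1-\eta$, it returns a set $C$ of at most $k$ centers such that $\bigcup_{c\in C}\mathbb B(c,2r_{\rm opt})$ contains at least $(1-\epsilon)n$ points of $P$.*

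For the proof, $\Delta$ still denotes twice the optimal radius of $P$. Call a set of centers *bad* if more than $\epsilon n$ points of $P$ are at distance greater than $\Delta$ from it.

A *rule* $\mathcal R$ assigns to each $I\subseteq[m]$ a set of centers $\mathcal R(I)$ that depends only on $(x_i)_{i\in I}$. The rule is *$\kappa$-stable* if every sample has an index set $I_0$ with $|I_0|\le\kappa$ such that $\mathcal R(I)=\mathcal R([m])$ whenever $I\supseteq I_0$.

**Lemma 6** (Bousquet et al. [2020]). *Let $\mathcal R$ be $\kappa$-stable, and let $2\kappa$ divide $m$. The probability that $\mathcal R([m])$ is bad and yet covers $S$ with radius $\Delta$ is at most $4^\kappa e^{-\epsilon m/2}$.*

*Proof.* Split $[m]$ into $2\kappa$ equal blocks. Some union $I$ of $\kappa$ blocks contains $I_0$, and there are at most $4^\kappa$ such unions. For a fixed $I$, the other $m/2$ samples are independent of $\mathcal R(I)$. If $\mathcal R(I)$ is bad, it covers all of them with probability at most $(1-\epsilon)^{m/2}$. $\square$

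*Proof.* **(of Theorem 2)** The optimal radius of $S$ is at most that of $P$. So with probability at least $1-\eta/2$, the output covers $S$ with radius $\Delta$ and all calls to Algorithm 1 are computed correctly. We show that such an output comes from one of $e^{O(k)}$ fixed $6k$-stable rules.

Gonzalez's algorithm is $k$-stable, because deleting unselected points changes none of its choices. This rule accounts for the case $k\le L^2$. It also accounts for step 1 of Algorithm 2.

For the remaining case, define a *description* $\sigma$ to consist of:

- the indices in $[m]$ of the $s$ draws;
- two triples $(i,i',j)$ with $|j|\le J$, which specify $\theta$ and $\theta'$ in the form $(1+\gamma)^j\|x_i-x_{i'}\|$;
- an integer $b\in\{0,\dots,k\}$.

Here $J=O(L)$ is the value used by Algorithm 2 on $S$. The rule $\mathcal R_\sigma(I)$ runs Algorithm 1 on $(x_i)_{i\in I}$ with these draws and thresholds, and outputs $C_b\cup Z_b$. It outputs the empty set if this is undefined. The output of Algorithm 2 equals $\mathcal R_\sigma([m])$ for some $\sigma$.

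Let $I_0$ contain the indices named in $\sigma$ and the indices of all points selected in step 2(c). Then $|I_0|\le s+4+k\le6k$. Deleting other points does not change the anchors, the sets $Z_b$, or whether a remaining point is crowded. By induction over the loop, it changes no selection. Hence $\mathcal R_\sigma$ is $6k$-stable.

Since $k>L^2$, the number of descriptions is at most
$$m^{s+4}(2J+1)^2(k+1)\le e^{5L\sqrt k}\cdot O(kL^2)=e^{O(k)},$$
where the hidden constant does not depend on $c_2$. By Lemma 6 and a union bound, the probability that any of our rules gives a bad set covering $S$ is at most $e^{O(k)-\epsilon m/2}$. This is at most $\eta/2$ when $c_2$ is large enough.

**Time complexity.** We have $m=\tilde O(k/\epsilon)$. If $k\le L^2$, Gonzalez's algorithm takes $O(mdL^2)$ time. Otherwise, Theorem 1 gives $\tilde O(md\sqrt k+mk^{2/3+\delta})$. Both are within the stated bound. $\square$

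The proof uses $P$ only through independent samples, so it also gives the following.

**Corollary 1.** *Suppose that a distribution on $\mathbb R^d$ is supported on $k$ balls of radius $r_{\rm opt}$. Given a sampling oracle, and with the bounds of Theorem 2, Algorithm 3 finds at most $k$ centers whose balls of radius $2r_{\rm opt}$ cover mass at least $1-\epsilon$.*

## 4 LOWER BOUNDS

Both bounds use the familiar device of hiding a small mass in many rare clusters, as in the learning lower bound of Ehrenfeucht et al. [1989]. We take $n$ sufficiently large.

**Proposition 1.** *For $k\ge2$, $\epsilon\le1/8$ and $\eta\le1/4$, any algorithm with the guarantee of Theorem 2 must read $\Omega\big(\frac1\epsilon(k+\log\frac1\eta)\big)$ points, even for $d=1$.*

*Proof.* Choose $k-1$ independent uniform locations in $[1,2]$. Each input point is independently $0$ with probability $1-4\epsilon$, and is otherwise a uniformly chosen location. Thus $r_{\rm opt}=0$.

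With probability at least $1-\eta$, every location receives more than half its expected number of points. A correct output must then contain more than half of the locations. Almost surely, the output contains only locations that were read.

If $m$ points are read, the number $X\sim{\rm Bin}(m,4\epsilon)$ of nonzero ones therefore satisfies $\Pr[X>(k-1)/2]\ge1-2\eta$. Markov's inequality gives $4\epsilon m\ge(k-1)/4$. Also, $e^{-8\epsilon m}\le\Pr[X=0]\le2\eta$. These two inequalities give the bound. $\square$

**Proposition 2.** *Let $4$ divide $k$, and let $\epsilon\le1/128$. In a general $n$-point metric, covering $(1-\epsilon)n$ points by $k$ balls of radius $2r_{\rm opt}$ with probability at least $2/3$ requires $\Omega(k^2/\epsilon)$ distance queries.*

*Proof.* Give each point an independent random color. There are $k/2$ *rare* colors of probability $8\epsilon/k$ each, and $k/2$ other colors of probability $2(1-4\epsilon)/k$ each. Distinct points are at distance 1 if their colors agree, and at distance 3 otherwise. Then $r_{\rm opt}\le1$, so a ball of radius $2r_{\rm opt}$ contains only one color.

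As in Proposition 1, the output must contain at least $k/4$ rare points with probability at least $1/2$. By averaging, we may assume that the algorithm is deterministic. Suppose that it makes at most $Q$ queries.

We give the algorithm extra information. When a query returns 1, we reveal both colors. We also reveal, one at a time, the color of any point that has taken part in $k/4$ queries. At the end, we reveal the colors of the output points.

Condition on the history and on all other colors. A hidden color then has its original distribution, conditioned on avoiding at most $k/4$ colors. These colors have total probability at most $1/2$, so every color probability at most doubles.

Consequently, a query with a hidden endpoint finds a match in a rare color with probability at most $16\epsilon/k$, and such a match reveals at most two points. There are at most $8Q/k+k$ other revelations, each rare with probability at most $8\epsilon$. Counting the expected number of revealed rare points gives
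$$\frac k8\le\frac{32\epsilon Q}{k}+8\epsilon\Big(\frac{8Q}k+k\Big)\le\frac{96\epsilon Q}{k}+\frac k{16}.$$
Hence $Q\ge k^2/(1536\epsilon)$. $\square$

**Remark 1.** Theorem 1 appears to need centers outside $P$. For $n$ distinct points and $k=n-1$, the value $2r_{\rm opt}$ is the closest-pair distance. A 2-approximation with centers in $P$ omits a point of a closest pair, and one more scan finds that pair. Under the Strong Exponential Time Hypothesis (for randomized algorithms), for every $\xi>0$ there is a $c$ such that closest pair in dimension $(\log n)^c$ has no $O(n^{2-\xi})$-time algorithm [Karthik and Manurangsi, 2019].

## 5 CONCLUSION

Postponing crowded points lets greedy selection avoid most point–center comparisons while keeping ratio 2 and $k$ centers. This gives a sample-optimal sublinear algorithm whose running time is subquadratic in $k$. The results are asymptotic: the constants in Lemma 4 are large, and we have not evaluated the algorithm experimentally. We do not know whether the exponents $3/2$ and $5/3$ are optimal. In particular, it remains open whether $\tilde O(kd/\epsilon)$ time is achievable.
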